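\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hmu}{\widehat{\mu}}

\title{\textbf{Learnability and Group Strategyproofness in Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching platform must often run a market while the participants are still learning their preferences. Existing work designs a bandit algorithm for one market objective at a time. We determine the minimax rate of learning for every deterministic rule that maps rankings to assignments, where an assignment is charged the smallest change in the mean rewards that would make it correct. Over $n$ rounds, every nonconstant rule has minimax regret either $\Theta(\sqrt n)$ or $\Theta(n^{2/3})$. Our main result is that a Pareto efficient matching rule has the fast rate \emph{if and only if it is group strategyproof}, although no agent in the learning problem is strategic. The same equivalence holds for efficient voting rules, which gives a statistical Gibbard--Satterthwaite theorem. Stability can be learned at the fast rate, up to a logarithm, but the agent-optimal stable matching can be learned at that rate only if the arms' preferences are acyclic. When both sides learn their values for partners and for staying single, every proper refinement of stability has the slow rate. Finally, group strategyproof rules are exactly those that can be learned quickly with a bound on the gain from dishonesty that does not depend on reward gaps.
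\end{abstract}

\section{Introduction}

Market design offers many rules for allocating scarce resources, among them deferred acceptance, top trading cycles, serial dictatorship and the Boston mechanism. They are usually compared on efficiency, fairness and incentives, with preferences taken as given. In many online markets, however, participants find out how much they value a match only by being assigned to it. The rule then also determines which data are collected, and choosing a rule becomes a statistical decision.

Liu, Mania and Jordan \cite{LMJ} formalized this situation as a multi-agent bandit problem and studied two platforms. Explore-then-Commit (ETC) finds the agent-optimal stable matching, but it suspends the market in order to explore. Centralized UCB runs deferred acceptance on rankings by upper confidence bounds and never suspends the market. It reaches a stable matching, yet a three-agent example shows that it can miss the agent-optimal one forever. Later algorithms obtain the agent-optimal matching by adding explicit exploration \cite{ZWF,KL23}. In housing markets, on the other hand, optimism alone finds the outcome of top trading cycles \cite{Lin}.

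These findings raise a general question. Which market objectives generate the data needed to learn them, and for which must every algorithm pay for separate exploration?

To compare objectives we need a common measure of error. We charge an assignment the smallest perturbation of the mean rewards under which the objective would select it. Up to a factor of two, this is the usual regret when there is one agent, and it is the largest gain from blocking when the objective is stability. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We show that centralized UCB learns every Maskin monotone objective with regret $O(\sqrt{n\log n})$ (Theorem~\ref{thm:ucb}). We then classify all single-valued rules under arbitrary feasibility constraints. The minimax regret of a nonconstant rule is $\Theta(\sqrt n)$ or $\Theta(n^{2/3})$, and a condition on swaps of adjacent arms decides which (Theorem~\ref{thm:dichotomy}).
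\item We prove that a Pareto efficient matching rule, with arbitrary capacities, has the fast rate if and only if it is group strategyproof (Theorem~\ref{thm:main}). Thus, for each efficient rule, either centralized UCB has the optimal rate up to a logarithm, or no algorithm has a better rate than ETC. Among efficient voting rules with three or more alternatives, only dictatorships have the fast rate.
\item We show that the example of \cite{LMJ} reflects an obstacle for all algorithms. The agent-optimal stable matching has the fast rate exactly when the arms' preferences are acyclic (Theorem~\ref{thm:stable}). When both sides learn, excluding even one stable matching at one preference profile raises the regret to $\Theta(n^{2/3})$ (Theorem~\ref{thm:refine}).
\item For every group strategyproof rule we construct a platform on which the regret and the gain from any unilateral deviation are both $O(\sqrt{n\log n})$, uniformly over instances. No other rule admits such a platform (Theorem~\ref{thm:honest}).
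\end{itemize}

Rates are stated for a fixed market as $n$ grows. The upper bounds display their dependence on the size of the market.

\paragraph{Recurring tasks.} Suppose a platform assigns workers to clients each day, and the workers' preferences over clients are known. The platform could aim for the client-optimal stable matching, or for the outcome of top trading cycles with those preferences as priorities. Both rules are strategyproof for clients. Under top trading cycles, a close comparison between two workers matters only if it decides which of the two the client receives, so it can be settled by assignments that are nearly correct. Under deferred acceptance, a client's opinion of a worker she will never receive can decide the matches of other clients. Settling that comparison requires many days of clearly unstable assignments.

\section{Problem setting}

There are $N$ agents. Agent $i$ has a set $\mathcal K_i$ of at most $K$ arms. An \emph{assignment} $x$ gives each agent an arm $x(i)\in\mathcal K_i$, and we say that $x$ \emph{uses} the pairs $(i,x(i))$. A known set $\X$ of assignments is feasible. Let $E$ be the set of all pairs $(i,a)$ with $a\in\mathcal K_i$, and let $D=|E|\le NK$. We assume that every pair is used by some feasible assignment.

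In a \emph{matching market} the agents share $K\ge2$ arms with capacities $q_a\ge1$, where $\sum_a q_a\ge N$. An assignment is feasible if it respects the capacities. Unit capacities give the market of \cite{LMJ}. In a \emph{voting problem} the agents share $K$ arms, and all must receive the same one.

Each pair $e=(i,a)$ has an unknown mean $\mu_e=\mu_i(a)\in[0,1]$ and an i.i.d.\ sequence of $1$-sub-Gaussian rewards with that mean. These sequences are independent. In round $t\le n$ the platform chooses $x_t\in\X$, and each pair used by $x_t$ yields its next reward. We write $T_e(t)$ for the number of uses of $e$ in the first $t$ rounds, and $\hmu_e(k)$ for the average of the first $k$ rewards in its sequence.

A \emph{profile} $P$ gives each agent a strict ranking $P_i$ of her arms. It is \emph{compatible} with $v\in\R^E$ if $v_i(a)\ge v_i(b)$ whenever $P_i$ ranks $a$ above $b$. A vector in which no agent has a tie \emph{induces} a unique compatible profile. An \emph{objective} $F$ maps every profile to a nonempty subset of $\X$. A \emph{rule} $f$ is a single-valued objective. We define the loss and the regret by
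\begin{align}
\ell(x,\mu)&=\min\Big\{1,\ \inf\big\{\|\mu-v\|_\infty : x\in F(P)\text{ for some $P$ compatible with $v$}\big\}\Big\},\\
R_n(\mu)&=\E\sum_{t=1}^n\ell(x_t,\mu).
\end{align}
The \emph{minimax regret} $R_n^*$ is the infimum over algorithms of the supremum of $R_n$ over instances.

The agent-optimal stable regret of \cite{LMJ} is not suited to comparing rules. An arbitrarily small gap of one agent can change another agent's benchmark by a constant, and this happens even under serial dictatorship \cite{LMJ,SBS}. The loss $\ell$ distinguishes a near miss from a gross error, as does the subset instability of \cite{JWWJS}. We use two of its properties.
\begin{enumerate}[label=(L\arabic*)]
\item The function $\ell(x,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_\infty$.
\item Suppose any two unequal entries of $\theta$ that belong to the same agent differ by at least $g\in(0,1]$. Then $\ell(x,\theta)=0$ if $x\in F(P)$ for some $P$ compatible with $\theta$, and $\ell(x,\theta)\ge g/2$ otherwise.
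\end{enumerate}
The second holds because a profile incompatible with $\theta$ reverses two entries that differ by at least $g$.

A rule is \emph{Pareto efficient} if at no profile $P$ is there a feasible assignment that every agent weakly prefers to $f(P)$ and some agent strictly prefers. It is \emph{group strategyproof} if at no profile can a set of agents change their reports so that all of them are weakly better off and one is strictly better off. It is \emph{strategyproof} if no single agent can do so. We say that $P'$ \emph{promotes $x$ from} $P$ if, for every $i$, each arm below $x(i)$ in $P_i$ is also below $x(i)$ in $P'_i$. An objective is \emph{monotone}, in the sense of Maskin \cite{Maskin}, if $x\in F(P)$ implies $x\in F(P')$ for every such $P'$.

We consider three interaction settings.

\paragraph{Observed rewards:} The platform knows $n$, sees all rewards, and may use any randomized algorithm. This setting defines $R_n^*$, so our lower bounds also apply to the other two.

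\paragraph{Rankings only:} In each round the agents submit rankings $P$, and the platform plays some element of $F(P)$. Centralized UCB works in this setting.

\paragraph{Strategic agents:} Rewards are private, and the agents send messages that need not be honest. We study this setting in Section~\ref{sec:honest}.

\section{Multi-agent bandits with a general objective}

\subsection{Centralized Explore-then-Commit}

For each pair, the ETC platform spends $h$ rounds on an assignment that uses it. It then commits to an element of $F(P)$, where $P$ is compatible with $(\hmu_e(h))_{e\in E}$.

\begin{proposition}\label{prop:etc}
For every objective, ETC with $h=\lceil(n/D)^{2/3}\rceil$ satisfies
\[
R_n(\mu)\le D+\big(1+\sqrt{2\log(2D)}\big)D^{1/3}n^{2/3}.
\]
\end{proposition}
\begin{proof}
Exploration costs at most $Dh$. The committed assignment has loss at most $\max_e|\hmu_e(h)-\mu_e|$, whose expectation is at most $\sqrt{2\log(2D)/h}$.
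\end{proof}

\subsection{Centralized UCB}

Let $\beta_t=2\log(2Dt^3)$. In round $t$, a pair $e$ with $k=T_e(t-1)$ previous uses has index $u_e=\hmu_e(k)+\sqrt{\beta_t/k}$, or $u_e=\infty$ if $k=0$. Each agent ranks her arms by index, breaking ties arbitrarily. The platform plays any assignment that $F$ selects at these rankings.

\begin{theorem}\label{thm:ucb}
If $F$ is monotone, centralized UCB satisfies
\[
R_n(\mu)\le D+2+\min\Big\{4\sqrt{D\beta_n n},\ \frac{16D\beta_n}{\Delta}\Big\},
\]
where $\Delta=\min_i\min_{a\ne b}|\mu_i(a)-\mu_i(b)|$. For every $\eta>0$, the expected number of rounds with loss at least $\eta$ is at most $D+2+4D\beta_n/\eta^2$.
\end{theorem}

The set of stable matchings is a monotone objective, since promoting a matching cannot create a blocking pair. For this objective, taking $\eta=\Delta/2$ recovers the $O(NK\log n/\Delta^2)$ guarantee of \cite{LMJ}, and a square-root bound was first proved in \cite{JWWJS}. The theorem identifies monotonicity as the property behind these results.

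\begin{proof}
Let $G_t$ be the event that $|\hmu_e(k)-\mu_e|\le\sqrt{\beta_t/k}$ for all $e$ and all $1\le k\le t$. It fails with probability at most $2Dte^{-\beta_t/2}=t^{-2}$. Hence $G_t$ fails in at most two rounds in expectation. At most $D$ rounds use a pair for the first time.

Consider any other round, with submitted profile $P$ and assignment $x\in F(P)$. We have $u\ge\mu$. Let $v$ equal $u$ on the pairs used by $x$ and equal $\mu$ elsewhere. Let $P'$ be compatible with $v$, with ties broken in favor of $x(i)$. If $P_i$ ranks $a$ below $x(i)$, then
\[
v_i(x(i))=u_i(x(i))\ge u_i(a)\ge\mu_i(a)=v_i(a).
\]
So $P'$ promotes $x$ from $P$, and $x\in F(P')$. Let $e$ be a least-sampled pair used by $x$, and let $k=T_e(t-1)$. Then
\begin{equation}\label{eq:width}
\ell(x,\mu)\le\|v-\mu\|_\infty\le2\sqrt{\beta_n/k}.
\end{equation}

Charge the round to $(e,k)$. Since $e$ is used in this round, no $(e,k)$ is charged twice. If $e$ is charged $n_e$ times in all, the total loss of charged rounds is at most $4\sqrt{\beta_n}\sum_e\sqrt{n_e}\le4\sqrt{D\beta_n n}$. By \eqref{eq:width}, a loss of at least $\eta$ requires $k\le4\beta_n/\eta^2$, which proves the last claim. Finally, if $\Delta>0$, every positive loss is at least $\Delta/2$ by (L2). Summing \eqref{eq:width} over $e$ and $k\le16\beta_n/\Delta^2$ gives $16D\beta_n/\Delta$.
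\end{proof}

\subsection{A dichotomy for rules}

A \emph{swap} exchanges two adjacent arms in the ranking of one agent. It is \emph{decisive} if it changes the assignment chosen by $f$. We call $f$ \emph{locally observable} if, whenever a swap of $a$ and $b$ by agent $i$ is decisive, $i$ receives $a$ in one of the two assignments and $b$ in the other. The name is borrowed from partial monitoring \cite{BFPRS}.

\begin{theorem}\label{thm:dichotomy}
Let $f$ be a nonconstant rule on any feasible set $\X$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is locally observable, then $R_n^*=\Theta(\sqrt n)$. Moreover, $R_n^*\le C\sqrt{Dn\log(2D)}$ for a universal constant $C$.
\item Otherwise $R_n^*=\Theta(n^{2/3})$.
\end{enumerate}
\end{theorem}

The next example, adapted from \cite{LMJ}, shows how local observability can fail.

\begin{example}[A comparison that matters only to others]\label{ex:cycle}
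Take agents $i,j,k$ and unit-capacity arms $a,b,c$, with preferences
\begin{align*}
&i: b\succ a\succ c, && a: i\succ j\succ k,\\
&k: a\succ b\succ c, && b: k\succ i,\\
&j: c\succ a\succ b.
\end{align*}
The remaining comparisons are arbitrary. Agent-proposing deferred acceptance gives every agent her first choice. If $j$ swaps $c$ and $a$, then $j$ displaces $k$ from $a$, $k$ displaces $i$ from $b$, and $i$ displaces $j$ from $a$. The result is $(i,a),(k,b),(j,c)$. The swap is decisive, but neither assignment lets $j$ sample $a$.
\end{example}

The separation also holds on average over instances, where it is the difference between polylogarithmic and polynomial regret.

\begin{corollary}\label{cor:average}
Let $\mu$ be uniform on $[0,1]^E$, with unit-variance Gaussian rewards. If $f$ is monotone, centralized UCB has $\E R_n(\mu)=O(\log^2n)$. If $f$ is not locally observable, every algorithm has $\E R_n(\mu)=\Omega(n^{1/3})$.
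\end{corollary}

The corollary is proved in Appendix~\ref{app:average}.

\subsubsection{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:proof}

We need one lemma for the upper bound and one for the lower bounds. A \emph{box} $B\subset\R^E$ is a product of nonempty compact intervals. An assignment is \emph{active} in $B$ if it equals $f(P)$ for a profile $P$ compatible with some point of $B$. Let $U(B)$ be the set of pairs used by active assignments.

\begin{lemma}\label{lem:box}
Let $f$ be locally observable, and let $v,v'\in B$ agree on $U(B)$. If $P$ is compatible with $v$, then $f(P)=f(P')$ for some $P'$ compatible with $v'$.
\end{lemma}
\begin{proof}
It suffices to treat a change in one entry $(i,a)\notin U(B)$. Suppose the entry increases; a decrease is symmetric. Starting from $P$, swap $a$ with the arm $b$ directly above it for as long as such an arm exists and $v_i(b)<v'_i(a)$. The final profile is compatible with $v'$. After $a$ passes $b$, the profile is compatible with the point of the segment $[v,v']$ whose entry $(i,a)$ equals $v_i(b)$. Hence every assignment encountered is active, and none uses $(i,a)$. By local observability, none of the swaps is decisive.
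\end{proof}

The second lemma is a standard change of measure. For $H\subseteq E$, let $T_H$ be the number of rounds that use a pair in $H$.

\begin{lemma}\label{lem:two}
Consider unit-variance Gaussian instances whose means $\mu,\mu'$ agree outside $H$ and satisfy $\|\mu-\mu'\|_\infty\le\varepsilon$. Suppose every assignment has loss at least $\delta$ under $\mu$ or under $\mu'$. Then every algorithm satisfies
\[
\E_\mu T_H>\frac1{N\varepsilon^2}\qquad\text{or}\qquad R_n(\mu)+R_n(\mu')\ge\frac{n\delta}4 .
\]
\end{lemma}
\begin{proof}
Suppose the first inequality fails. By the chain rule, the Kullback--Leibler divergence between the two laws of the history is at most $(N\varepsilon^2/2)\,\E_\mu T_H\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Let $A$ be the event that $\ell(x_t,\mu)\ge\delta$ in at least $n/2$ rounds. On its complement, $\ell(x_t,\mu')\ge\delta$ in at least $n/2$ rounds. Therefore
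\[
R_n(\mu)+R_n(\mu')\ge\frac{n\delta}2\big(\PP_\mu(A)+\PP_{\mu'}(A^c)\big)\ge\frac{n\delta}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{Upper bounds.} Proposition~\ref{prop:etc} gives the upper bound in (b). For (a) we may assume $n>D$. We use the decreasing widths $w(k)=\sqrt{(4/k)\log(n/k)}$ for $1\le k\le n$, in the style of \cite{AB}. Let
\[
Z=\max_{e\in E}\ \max_{1\le k\le n}\big(|\hmu_e(k)-\mu_e|-w(k)\big)_+ .
\]
Lemma~9.3 of \cite{LS}, with confidence parameter $1/n$, states that for $z>0$ the probability that $\hmu_e(k)+w(k)+z\le\mu_e$ for some $k\le n$ is at most $15/(nz^2)$. Applying it to both tails of every pair gives $\PP(Z\ge z)\le30D/(nz^2)$. Hence $\E Z\le2\sqrt{30D/n}$.

The algorithm first spends at most $D$ rounds sampling every pair. In each later round it forms the box $B$ with intervals $\hmu_e(T_e)\pm w(T_e)$, where $T_e=T_e(t-1)$. It picks a least-sampled pair $e_t\in U(B)$ and plays an active assignment $x_t$ that uses $e_t$.

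Write $x_t=f(P)$ with $P$ compatible with $v\in B$. Let $\mu^\circ$ be the coordinatewise projection of $\mu$ onto $B$, so that $\|\mu-\mu^\circ\|_\infty\le Z$. Let $v'$ equal $v$ on $U(B)$ and $\mu^\circ$ elsewhere. Lemma~\ref{lem:box} gives
\[
\ell(x_t,\mu)\le\|\mu-v'\|_\infty\le Z+2w(T_{e_t}).
\]
Each value of $T_{e_t}$ occurs in at most $D$ rounds. With $m=\lceil n/D\rceil$, it follows that
\[
\sum_t w(T_{e_t})\le D\sum_{k=1}^m w(k)\le2D\int_0^m\sqrt{\frac{\log(Dm/s)}{s}}\,ds
=2D\sqrt m\int_0^1\sqrt{\frac{\log(D/s)}{s}}\,ds .
\]
The last integral is $O(\sqrt{\log(2D)})$, and $m\le2n/D$. Adding $D+n\E Z$ proves the upper bound in (a).

\emph{Lower bounds.} Any two profiles are joined by swaps, so a nonconstant rule has a decisive swap. Say that agent $i$ swaps $a$ and $b$. Let $P$ be the profile with $a$ above $b$, and $P'$ the other. Put $g=1/(4K)$. Let $W$ be the set of $\theta\in[1/4,3/4]^E$ compatible with $P$ such that $\theta_i(a)=\theta_i(b)$ and any other two entries of the same agent differ by at least $g$. This set is nonempty, and only $P$ and $P'$ are compatible with its points.

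Fix $\theta\in W$, $\varepsilon\in(0,g/2]$ and $s\in[\varepsilon/4,\varepsilon/2]$. Obtain $\mu$ and $\mu'$ from $\theta$ by respectively raising and lowering the entry $(i,a)$ by $s$. They induce $P$ and $P'$, with all gaps at least $\varepsilon/4$. Since $f(P)\ne f(P')$, property (L2) shows that Lemma~\ref{lem:two} applies with $H=\{(i,a)\}$ and $\delta=\varepsilon/8$. For $\varepsilon=g/(2\sqrt{Nn})$ its first alternative is impossible, because $T_H\le n$. Hence $R_n^*=\Omega(\sqrt n)$.

If $f$ is not locally observable, we can choose the decisive swap, and name its arms, so that neither $f(P)$ nor $f(P')$ uses $(i,a)$. By (L2), any assignment that uses $(i,a)$ has loss at least $g/2$ under $\theta$. By (L1), its loss under $\mu$ is at least $g/4$. Lemma~\ref{lem:two} now gives
\begin{equation}\label{eq:lower}
R_n(\mu)+R_n(\mu')\ge\min\Big\{\frac{g}{4N\varepsilon^2},\ \frac{n\varepsilon}{32}\Big\}.
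\end{equation}
Taking $\varepsilon=gn^{-1/3}/2$ completes the proof.
\end{proof}

The separation does not depend on charging errors linearly. If a rule is not locally observable, resolving a gap of size $\varepsilon$ can take $\Omega(1/\varepsilon^2)$ rounds whose loss exceeds a fixed constant. For a monotone rule, centralized UCB has $O(\log n)$ such rounds in expectation, however small the gaps are.

\section{Learning and strategyproofness}

\subsection{Efficient rules}

Local observability says nothing about incentives. For example, the rule that gives a single agent her worst arm is locally observable. Our main result is that, for efficient rules, fast learning nevertheless coincides with a strong incentive property.

\begin{theorem}\label{thm:main}
Let $f$ be one of the following:
\begin{enumerate}[label=(\roman*)]
\item a Pareto efficient rule in a matching market with arbitrary capacities;
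\item a Pareto efficient rule in a voting problem with $K\ge3$;
\item a nonconstant strategyproof rule on an arbitrary feasible set.
\end{enumerate}
If $f$ is group strategyproof, then $R_n^*=\Theta(\sqrt n)$, and centralized UCB has regret $O(\sqrt{n\log n})$. If $f$ is not group strategyproof, then $R_n^*=\Theta(n^{2/3})$.
\end{theorem}

The theorem turns characterizations from mechanism design into statistical ones.
\begin{itemize}[leftmargin=*]
\item With unit capacities, the efficient group strategyproof rules are the trading cycles rules, including their three-agent variants \cite{PU,Bade}. These are therefore exactly the efficient rules with regret $o(n^{2/3})$. They include serial dictatorship and top trading cycles.
\item Any efficient matching rule that can be manipulated at even one profile has regret $\Theta(n^{2/3})$. This applies to the Boston mechanism and to rank-maximal rules in every market where they are manipulable.
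\item In a housing market, where each agent owns one arm, top trading cycles is the only efficient, individually rational and strategyproof rule \cite{Ma}. Hence it is the only efficient and individually rational rule with regret $o(n^{2/3})$.
\item A strategyproof voting rule onto three or more alternatives is a dictatorship \cite{Gib73,Sat}. Hence an efficient voting rule with $K\ge3$ has regret $o(n^{2/3})$ if and only if it is a dictatorship.
\end{itemize}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Following the terminology of \cite{Gib77}, call a swap by agent $i$ \emph{perverse} if, both before and after it, $i$ receives the lower-ranked of the two swapped arms. The equivalence of the first two conditions below is known \cite{Papai,Takamiya,RA}, and we include its short proof.

\begin{lemma}\label{lem:equiv}
For any rule $f$, the following are equivalent:
(1) $f$ is group strategyproof;
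(2) $f$ is monotone;
(3) $f$ is locally observable and has no perverse swap.
\end{lemma}
\begin{proof}
$(1)\Rightarrow(2)$. Let $P'$ promote $x=f(P)$ from $P$, and let $y=f(P')$. By changing one ranking at a time, we may assume that only $P_i$ changes. Strategyproofness at $P$ shows that $y(i)$ is not above $x(i)$ in $P_i$. If it were below, it would also be below $x(i)$ in $P'_i$, and $i$ could manipulate at $P'$. So $y(i)=x(i)$. If $y(j)\ne x(j)$ for some $j$, then $\{i,j\}$ could manipulate at $P$ or at $P'$. Hence $y=x$.

$(2)\Rightarrow(1)$. Suppose a set $S$ changes the profile from $P$ to $P'$, and each $j\in S$ weakly prefers $y=f(P')$ to $x=f(P)$. Obtain $P''$ from $P$ by moving $y(j)$ to the top for every $j\in S$. Then $P''$ promotes $x$ from $P$ and promotes $y$ from $P'$. Hence $x=f(P'')=y$, and nobody gains.

$(2)\Rightarrow(3)$. Suppose a decisive swap by $i$ leads from $P$, with $a$ above $b$, to $P'$. Unless $i$ receives $a$ at $P$, the profile $P'$ promotes $f(P)$ from $P$ and the swap is not decisive. So $i$ receives $a$ at $P$. By symmetry she receives $b$ at $P'$.

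$(3)\Rightarrow(2)$. Under (3), a swap can be decisive only if it moves the swapping agent's current arm down. If $P'$ promotes $x=f(P)$ from $P$, we can reach $P'$ by repeatedly swapping adjacent arms that $P'$ orders the other way. None of these swaps moves any $x(i)$ down, so none is decisive.
\end{proof}

The main step is to show that efficiency excludes perverse swaps. We repeatedly use the following restatement of local observability.
\begin{itemize}
\item[$(*)$] When an agent swaps two arms, the whole assignment is unchanged if she holds neither of them. If she holds one of them, she still holds one of them afterwards.
\end{itemize}

\begin{lemma}\label{lem:matching}
In a matching market, a Pareto efficient and locally observable rule has no perverse swap.
\end{lemma}
\begin{proof}
Suppose agent $i$ has a perverse swap between rankings $P_i$, with $a$ directly above $b$, and $P'_i$. For rankings $Q$ of the other agents, write $x=f(P_i,Q)$ and $y=f(P'_i,Q)$. Call $Q$ \emph{bad} if $x(i)=b$ and $y(i)=a$. By local observability, if $x\ne y$ then either of these equalities implies the other. Choose a bad $Q$ in which the number of agents who rank $a$ above $b$ is as small as possible.

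Arm $a$ is full in $x$, since otherwise moving $i$ to $a$ would be a Pareto improvement. As $y$ gives $a$ to $i$, some agent $j\ne i$ has $x(j)=a$ and $y(j)\ne a$. This agent ranks $a$ above $b$, since otherwise $i$ and $j$ would both gain by trading in $x$.

Move $b$ up in $Q_j$, one swap at a time, until it is directly below $a$. None of these swaps involves $a$. By $(*)$, the assignment $x$ does not change. The assignment $y$ may change, but $(*)$ shows that $y(j)$ never becomes $a$. Thus $x\ne y$ and $x(i)=b$ after every swap, so $Q$ remains bad. The number of agents who rank $a$ above $b$ is unchanged.

At this point $y(j)\ne b$. Otherwise $i$, who holds $a$ in $y$ and prefers $b$ under $P'_i$, could trade with $j$, who prefers $a$. Hence $y(j)\notin\{a,b\}$.

Now swap $a$ and $b$ in $Q_j$. By $(*)$, the assignment $y$ does not change, and $x(j)$ remains in $\{a,b\}$. Thus $x\ne y$ and $y(i)=a$, so the new $Q$ is bad. It has one fewer agent who ranks $a$ above $b$, a contradiction.
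\end{proof}

\begin{lemma}\label{lem:voting}
In a voting problem with $K\ge3$, a Pareto efficient and locally observable rule has no perverse swap.
\end{lemma}
\begin{proof}
We first show that decisive swaps persist. Suppose a swap of $a$ and $b$ by $i$ is decisive, so that the two winners are $a$ and $b$. Let another agent swap a pair $\{c,d\}\ne\{a,b\}$ in both profiles. At least one of the two winners lies outside $\{c,d\}$, and by $(*)$ it does not change. The other winner is either unchanged or lies in $\{c,d\}$, so the two winners still differ. By local observability they are still $a$ and $b$, so neither has changed. Consequently the other agents may adopt any rankings that preserve their comparisons of $a$ with $b$, without affecting the two winners.

Now suppose the swap is perverse, so that $b$ wins when $P_i$ has $a$ directly above $b$. If the first arm of $P_i$ is some $c\ne a$, let all other agents move $c$ to the top. Then $b$ still wins, contradicting efficiency.

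So $P_i$ begins with $a,b,c$ for some third arm $c$. Let all other agents move $c$ to the top; again $b$ still wins. If $i$ now swaps $b$ and $c$, everyone prefers $c$ to $b$, so $b$ cannot win. This swap of $b$ and $c$ is therefore decisive. By persistence applied to it, all other agents can move $a$ to the top and $b$ still wins when $i$ reports $P_i$. But then everyone ranks $a$ first, contradicting efficiency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An efficient rule selects $x\in\X$ when every agent ranks $x(i)$ first. Hence $f$ is nonconstant in all three cases. If $f$ is group strategyproof, it is monotone and locally observable by Lemma~\ref{lem:equiv}, so Theorems~\ref{thm:ucb} and~\ref{thm:dichotomy}(a) apply.

Conversely, suppose $f$ is locally observable. It has no perverse swap, by Lemma~\ref{lem:matching} in case (i), by Lemma~\ref{lem:voting} in case (ii), and by strategyproofness in case (iii). So it is group strategyproof by Lemma~\ref{lem:equiv}. A rule that is not group strategyproof therefore falls under Theorem~\ref{thm:dichotomy}(b).
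\end{proof}

\subsection{Stable matchings}

We return to the market of \cite{LMJ}. There are $K\ge N$ arms of unit capacity, and each arm $a$ has a known ranking $\succ_a$ of the agents. A pair $(i,a)$ \emph{blocks} $x$ if $i$ prefers $a$ to $x(i)$, and $a$ is unmatched or prefers $i$ to its match. A \emph{stable rule} always selects a matching with no blocking pair. The \emph{agent-optimal rule} selects the stable matching that is best for all agents, which is computed by agent-proposing deferred acceptance \cite{GS}.

The arms' preferences are \emph{acyclic} if there are no distinct agents $i,j,k$ and distinct arms $a,b$ with $i\succ_a j\succ_a k\succ_b i$. This is a restrictive condition. We use two classical facts.
\begin{itemize}[leftmargin=*]
\item If the arms' preferences are acyclic, the agent-optimal rule is group strategyproof \cite[Theorem~1]{Ergin}.
\item In a one-to-one market with strict preferences, the set of matched participants is the same in all stable matchings \cite{GSot}.
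\end{itemize}

\begin{theorem}\label{thm:stable}
The agent-optimal rule has $R_n^*=\Theta(\sqrt n)$ if the arms' preferences are acyclic, and $R_n^*=\Theta(n^{2/3})$ otherwise. If $K>N$, every other stable rule has $R_n^*=\Theta(n^{2/3})$.
\end{theorem}

Thus, in a market with a spare arm and a cycle, no rule for choosing a stable matching can be learned quickly. Stability itself can be, by Theorem~\ref{thm:ucb}. The freedom of centralized UCB to settle on a stable matching that depends on its history is necessary for its speed.

\begin{proof}
In the acyclic case, Theorem~\ref{thm:main}(iii) applies. Given a cycle, choose a third arm $c$, which exists because $K\ge N\ge3$. Let the rankings of $i,j,k$ begin as in Example~\ref{ex:cycle}, and give the other agents distinct first choices outside $\{a,b,c\}$. The example shows that the agent-optimal rule is not locally observable, so Theorem~\ref{thm:dichotomy}(b) applies.

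For the last claim, let $K>N$, and let $f$ be a stable rule that differs from the agent-optimal rule at $P$. Write $x=f(P)$, and let $\bar x$ be the agent-optimal matching at $P$. Some agent $i$ strictly prefers $\bar x(i)$ to $x(i)$. Some arm $z$ is unmatched in $\bar x$, and hence also in $x$. By stability, $i$ ranks $z$ below $x(i)$.

Suppose $f$ is locally observable, and move $z$ up in $P_i$ until it is directly below $x(i)$. By $(*)$ the outcome remains $x$. Now swap $z$ with $x(i)$. The pair $(i,z)$ blocks $x$, so the swap is decisive, and $i$ must receive $z$. However, $\bar x$ is still stable, because the set of arms above $\bar x(i)$ has not changed. So $z$ is unmatched in every stable matching, a contradiction. Therefore $f$ is not locally observable, and in particular not constant, and Theorem~\ref{thm:dichotomy}(b) applies.
\end{proof}

A stronger statement holds when both sides learn. In a \emph{two-sided learning market}, the participants on both sides are agents. The arms of an agent are the members of the other side and the option $\varnothing$ of staying single. All these means, including that of $\varnothing$, are unknown. The feasible assignments are the one-to-one matchings. Let $S(P)$ be the set of stable matchings: no agent prefers $\varnothing$ to her match, and no two agents prefer each other to their matches.

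\begin{theorem}\label{thm:refine}
In a two-sided learning market, the objective $S$ has $R_n^*=O(\sqrt{n\log n})$. Every objective $F\ne S$ with $F(P)\subseteq S(P)$ for all $P$ has $R_n^*=\Theta(n^{2/3})$.
\end{theorem}

The theorem covers side-optimal, median and egalitarian stable matchings, as well as objectives that exclude a single stable matching at a single profile.

\begin{proof}
The objective $S$ is monotone, so the upper bounds follow from Theorem~\ref{thm:ucb} and Proposition~\ref{prop:etc}. For the lower bound, take $x\in S(P)\setminus F(P)$. Let $V$ be the set of agents matched in $x$, and let $H=\{(i,\varnothing):i\in V\}$. Obtain $P'$ from $P$ by raising $\varnothing$ to directly below $x(i)$ for every $i\in V$.

The matching $x$ is stable at $P'$. Any $y\in S(P')$ therefore matches exactly $V$. Each $i\in V$ prefers $y(i)$ to $\varnothing$, and so weakly prefers $y(i)$ to $x(i)$. A couple matched in $y$ but not in $x$ would then block $x$. Hence $y=x$. It follows that $F(P')=\{x\}$, which is disjoint from $F(P)$.

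Put $g=1/(2K)$. Choose $\theta\in[0,1/2]^E$ compatible with $P$ so that, for each $i\in V$, the arms strictly below $x(i)$ are all tied, and any other two entries of the same agent differ by at least $g$. Then $P'$ is also compatible with $\theta$. At every profile compatible with $\theta$, each agent has the same set of arms above $x(i)$ as at $P$. So $x$ is stable there, and every stable matching there matches all of $V$. By (L2), any assignment that uses a pair in $H$ has loss at least $g/2$ under $\theta$.

The profiles $P$ and $P'$ order the pairs outside $H$ identically. We can therefore choose $z,z'\in[0,1]^E$ that agree outside $H$ and induce $P$ and $P'$, with all gaps at least some $\gamma>0$. Let $\varepsilon=gn^{-1/3}/4$, $\mu=\theta+\varepsilon z$ and $\mu'=\theta+\varepsilon z'$. These vectors induce $P$ and $P'$ with gaps at least $\varepsilon\gamma$. By (L2), Lemma~\ref{lem:two} applies with $\delta=\varepsilon\gamma/2$. By (L1), each round that uses $H$ costs at least $g/4$ under $\mu$. Hence
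\[
R_n(\mu)+R_n(\mu')\ge\min\Big\{\frac g{4N\varepsilon^2},\ \frac{n\varepsilon\gamma}8\Big\}=\Omega(n^{2/3}).\qedhere
\]
\end{proof}

\subsection{Honesty during learning}\label{sec:honest}

Strategyproofness concerns a single round. In a repeated market an agent can also influence what the others learn, and with it their later reports. The incentive guarantee of \cite{LMJ} limits the resulting gain by a term of order $\log n/\Delta^2$, which is uninformative when some agent is nearly indifferent between two arms. We now ask for a guarantee that holds uniformly.

A \emph{protocol} consists of a platform, which sees messages but not rewards, and a recommended strategy for each agent. Its regret is measured when all agents follow the recommendation. Its \emph{gain from deviation} is the largest increase in expected total reward that one agent can obtain by using another strategy, over all instances and agents. The deviating agent may know $\mu$ and observe the whole past.

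\begin{theorem}\label{thm:honest}
Let $f$ be a rule on any feasible set, and let $M$ be the size of its range.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is group strategyproof, there is a protocol with regret at most $8\sqrt{M\beta n}+1$ on every instance and gain from deviation at most $16\sqrt{M\beta n}+1$, where $\beta=2\log(2Dn^2)$.
\item If there are protocols with worst-case regret $o(n^{2/3})$ and gain from deviation $o(n)$, then $f$ is group strategyproof.
\end{enumerate}
\end{theorem}

This characterization does not assume efficiency. The idea in (a) is to make the market behave as if every honest agent sampled all her arms on a fixed schedule. A deviating agent can withhold only samples that would not have affected the assignment.

\paragraph{Description of the protocol.} The platform holds a box, initially $B^1=[0,1]^E$. For a box $B$ and an assignment $y$, let $v^y(B)$ be the corner of $B$ that takes the upper endpoint on pairs used by $y$ and the lower endpoint elsewhere. Let $P^y(v)$ be the profile that sorts arms by $v$, breaking ties first in favor of $y(i)$ and then by a fixed order.

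Phase $r=1,2,\dots$ has one block of $2^r$ rounds for each $y$ in the range of $f$, in a fixed order. Throughout block $y$ the platform plays $f(P^y(v^y(B^r)))$. At the end of the phase, each agent may replace any of her intervals by a nonempty closed subinterval. Other messages are ignored. This gives $B^{r+1}\subseteq B^r$.

Let $w_r=\sqrt{\beta/2^r}$. At the end of phase $r$, an honest agent considers each of her pairs $e$ that has been used at least $2^r$ times. She intersects its interval with $\hmu_e(2^r)\pm w_r$, unless the result would be empty. She uses only the first $2^r$ rewards, even if she has more.

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
(a) By Lemma~\ref{lem:equiv}, $f$ is monotone. We compare an honest run with a run in which agent $i$ deviates, using the same reward sequences in both. With probability at least $1-1/n$ we have $|\hmu_e(2^s)-\mu_e|\le w_s$ for all $e$ and all $s\ge1$ with $2^s\le n$. The complementary event contributes at most $1$ to each bound, so we work on this event. Define a box $J^r$ by
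\[
J^r_e=[0,1]\cap\bigcap_{1\le s<r}\big[\hmu_e(2^s)-w_s,\ \hmu_e(2^s)+w_s\big].
\]
It depends only on the reward sequences, so it is the same in both runs. It contains $\mu$, and its sides have length at most $2w_{r-1}$. In either run, $J^r_e\subseteq B^r_e$ for every pair $e$ of an honest agent. The first two steps below also apply to either run.

\emph{Step 1: if $e\in U(B^r)$ belongs to an honest agent, then $B^r_e=J^r_e$.} Suppose $y$ is active in a box $B$, say $y=f(P)$ with $P$ compatible with $v\in B$. Passing from $v$ to $v^y(B)$ weakly raises the entries used by $y$ and weakly lowers the others. So $P^y(v^y(B))$ promotes $y$ from $P$, and $f(P^y(v^y(B)))=y$. Now take $y$ that is active in $B^r$ and uses $e$. The boxes are nested, so $y$ is active in $B^s$ for every $s<r$. It was therefore played in its own block of phase $s$, and the interval of $e$ was updated after each of those phases.

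\emph{Step 2: if $v,v'\in B^r$ agree on $U(B^r)$, then $f(P^y(v))=f(P^y(v'))$.} The assignment $x=f(P^y(v))$ is active, so it uses only pairs in $U(B^r)$. The coordinatewise minimum $v\wedge v'$ equals $v$ on those pairs and is at most $v$ elsewhere. As the tie-breaking order is fixed, $P^y(v\wedge v')$ promotes $x$ from $P^y(v)$. Hence $f(P^y(v\wedge v'))=x$. The same argument applies to $v'$.

\emph{Step 3: comparing the runs.} Fix block $y$ of phase $r$, which occupies the same rounds in both runs. Let $v=v^y(J^r)$ and $Q=P^y(v)$, so that $\|v-\mu\|_\infty\le2w_{r-1}$. Replace the honest agents' entries of $v^y(B^r)$ by those of $v$. The resulting vector lies in $B^r$, and by Step 1 it is unchanged on $U(B^r)$. By Step 2 it gives the same assignment.

Consequently the honest run plays $x=f(Q)$, whose loss is at most $2w_{r-1}$. The other run plays $x'=f(\widetilde P_i,Q_{-i})$ for some ranking $\widetilde P_i$. Strategyproofness gives $v_i(x'(i))\le v_i(x(i))$, and hence
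\[
\mu_i(x'(i))-\mu_i(x(i))\le4w_{r-1}.
\]
A round $t$ in phase $r$ satisfies $t<4M2^{r-1}$, so $w_{r-1}\le2\sqrt{M\beta/t}$. These widths sum to at most $4\sqrt{M\beta n}$ over $t\le n$, which proves both bounds.

(b) A protocol with honest agents is a particular algorithm. By Theorem~\ref{thm:dichotomy}, $f$ is locally observable; constant rules are so trivially. If $f$ is not group strategyproof, Lemma~\ref{lem:equiv} gives a perverse swap. So there are profiles $P,P'$, differing only for agent $i$, such that $P_i$ ranks $a$ above $b$ and $i$ receives $b$ at $P$ and $a$ at $P'$.

Fix Gaussian instances $\mu,\mu'$ that induce $P,P'$ and differ only in the means of $i$. By (L2), honest play selects $f(P)$ under $\mu$, and $f(P')$ under $\mu'$, in all but $o(n)$ rounds in expectation. Under $\mu$, agent $i$ can follow her recommended strategy on rewards that she simulates from $\mu'_i$. The assignments then have the same law as in honest play under $\mu'$. She gains $n(\mu_i(a)-\mu_i(b))-o(n)$, a contradiction.
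\end{proof}

\section{Related work}

Bandit learning in two-sided markets was studied empirically by Das and Kamenica \cite{DK} and analyzed by Liu, Mania and Jordan \cite{LMJ}. Subsequent work obtained logarithmic agent-optimal regret without knowledge of the gaps \cite{ZWF,KL23}, lower bounds under serial dictatorship \cite{SBS}, and exact regret frontiers in that setting \cite{XMWX}. Other papers count unstable rounds or bound the number of samples needed to identify a stable matching \cite{Basu,HRZ,AGD}. Kong and Li \cite{KL24} give an algorithm under which no agent can improve her final arm by misreporting. Theorem~\ref{thm:honest} instead bounds total reward, uniformly over instances.

The closest upper bounds are those of Jagadeesan et al.\ \cite{JWWJS}, who introduced a continuous measure of instability and obtained square-root regret through optimism, and Lin \cite{Lin}, who analyzed centralized UCB with top trading cycles. Cen and Shah \cite{CS} studied optimism when both sides learn. Each of these papers fixes the solution concept. We are not aware of an earlier classification of allocation rules by their minimax rate.

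The distinction between $\sqrt n$ and $n^{2/3}$ is familiar from partial monitoring \cite{BFPRS}, and the proof of Theorem~\ref{thm:dichotomy} follows the same principle: the slow rate arises when the informative actions have constant cost. That classification concerns losses and observation laws that are linear in the unknown parameter, so it does not apply directly here. The rate $n^{2/3}$ also appears in deterministic truthful bandit auctions \cite{BSS,DevK} and in learning VCG mechanisms \cite{KGJS}, where it comes from the need to determine payments. Our lower bounds involve neither payments nor incentive constraints. The use of nested intervals on a fixed schedule in Section~\ref{sec:honest} is in the spirit of the monotone bandit allocation of \cite{BKS}.

On the economic side, Maskin \cite{Maskin} introduced monotonicity as a necessary condition for Nash implementation, and Muller and Satterthwaite \cite{MS} related it to strategyproofness. For voting rules, local observability is the pairwise responsiveness of Gibbard \cite{Gib77}, and Lemma~\ref{lem:voting} is an argument of the kind used for Arrow's theorem. Theorems~\ref{thm:stable} and~\ref{thm:refine} are statistical counterparts of three known results. These are Ergin's characterization \cite{Ergin}, Kojima's incompatibility of stability and nonbossiness \cite{Kojima}, and the minimality of the stable set among monotone objectives, due to Kara and S\"onmez \cite{KS}. The truncated profile $P'$ in the proof of Theorem~\ref{thm:refine} is the standard device behind the last result.

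\section{Discussion}

We have shown that, among efficient matching rules, the ones that can be learned quickly are exactly the ones that no coalition can manipulate. Both properties require that an agent's comparison of two arms affect the market only by deciding which of the two she receives. This explains the contrast between the two platforms of \cite{LMJ}: optimism suffices for stability, while the agent-optimal matching generally needs costly exploration.

Several questions remain open. Our rates for rules are tight in $n$, but not in $N$ and $K$. In particular, the factor $M$ in Theorem~\ref{thm:honest} can be exponential in $N$, and we do not know whether it can be made polynomial. We have not classified all set-valued objectives or randomized rules. Finally, our lower bounds use an unrestricted preference domain in which every mean is unknown. Known outside options or shared structure in the rewards may make further rules quickly learnable.

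\appendix
\section{Proof of Corollary~\ref{cor:average}}\label{app:average}

Under the uniform distribution, a union bound over agents and pairs of arms gives $\PP(\Delta\le s)\le NK^2s$. Put $c=16D\beta_n$. By Theorem~\ref{thm:ucb} and the bound $R_n\le n$,
\[
\E R_n(\mu)\le D+2+\int_0^n\PP(c/\Delta>u)\,du\le D+3+cNK^2\log n=O(\log^2n).
\]

For the lower bound, take the set $W$ from Section~\ref{sec:proof} for a swap that violates local observability, and let $\varepsilon=gn^{-1/3}/2$. Parametrize $\theta\in W$ by its $D-1$ entries other than $(i,a)$. In these coordinates $W$ has positive volume, which does not depend on $n$. The maps $(\theta,s)\mapsto\mu$ and $(\theta,s)\mapsto\mu'$ from $W\times[\varepsilon/4,\varepsilon/2]$ into $[0,1]^E$ are injective and preserve volume. Integrating \eqref{eq:lower} gives
\[
2\,\E R_n(\mu)\ge\operatorname{vol}(W)\cdot\frac\varepsilon4\cdot\min\Big\{\frac g{4N\varepsilon^2},\ \frac{n\varepsilon}{32}\Big\}=\Omega(n^{1/3}),
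\]
as claimed. \qed

\end{document}
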